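# Proximal Point Imitation Learning without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon imitation learning (IL) in linear MDPs with $m$ features, effective horizon $H$, unknown dynamics and an arbitrary expert. To reach accuracy $\epsilon$, the best known methods use either $\tilde O(\epsilon^{-2})$ demonstrations plus $\mathrm{poly}(m,H)\,\epsilon^{-2}$ episodes of interaction, or $\tilde O(mH^2\epsilon^{-2})$ demonstrations offline. We give a polynomial-time offline algorithm whose expected imitation gap is at most $\epsilon$ after $\tilde O(mH^2\epsilon^{-1})$ demonstrations. With $O(\epsilon^{-2}\log(1/\delta))+\tilde O(mH^5\epsilon^{-1})$ demonstrations, the gap is at most $\epsilon$ uniformly over the cost class, with probability $1-\delta$. For a fixed discount factor, both bounds are optimal up to logarithms, even if the learner may exchange demonstrations for episodes of interaction. The algorithm takes entropic proximal point steps on a distribution over policy parameters. Its iterates match the empirical expert features, yet their total movement is only logarithmic in the number of demonstrations.

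## 1 Introduction

We consider the following imitation learning problem.

1. An expert, possibly stochastic and suboptimal, generates trajectories in a linear MDP with unknown dynamics.
2. The learner sees the states and actions, and knows only that the cost is linear in given features.
3. The learner must return a policy whose normalized cost exceeds the expert's by at most $\epsilon$.

Following Viano, Kamoutsi, Neu, Krawczuk and Cevher [1], we track three resources: (R1) demonstrations, (R2) environment interactions and (R3) computation. Their algorithm P²IL uses $O(\epsilon^{-2}\log(m/\delta))$ demonstrations and order $\epsilon^{-5}$ sampled transitions, under a feature excitation assumption. Later work removed this assumption and reduced (R2) to $\epsilon^{-4}$ [2] and then $\epsilon^{-2}$ [3]. The offline method SPOIL [4] eliminates (R2) but multiplies (R1) by $mH^2$.

**Our contributions:** We show that at high accuracy, neither the interactions nor the factor $mH^2$ is needed. We assume nothing about exploration, coverage or the form of the expert policy.

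- For the expected gap, the criterion of [3, 4], we improve the rate from $\epsilon^{-2}$ to $\epsilon^{-1}$ (Theorem 1).
- For the high-probability criterion of [1], the leading term is $\epsilon^{-2}\log(1/\delta)$ with an absolute constant (Theorem 3). Once $\epsilon\le 1/\tilde O(mH^5)$, the guarantee of [1] therefore holds with no more demonstrations, up to a constant, and with no interaction.
- The dependence on $m$ and $\epsilon$ is optimal in both results, up to logarithms (Theorem 4).

| Method | Demonstrations | Interactions |
|---|---|---|
| P²IL [1] (assumes excitation) | $\epsilon^{-2}$ | $\epsilon^{-5}$, times problem constants |
| ILARL [2] | $\epsilon^{-2}$ | $m^3\mathrm{poly}(H)\,\epsilon^{-4}$ |
| Moulin, Neu and Viano [3] | $\epsilon^{-2}$ | $m^3\mathrm{poly}(H)\,\epsilon^{-2}$ |
| SPOIL [4] | $mH^2\epsilon^{-2}$ | $0$ |
| **Theorem 1** (in expectation) | $mH^2\epsilon^{-1}$ | $0$ |
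| **Theorem 3** (high probability, all costs) | $\epsilon^{-2}+mH^5\epsilon^{-1}$ | $0$ |

*Table 1. Resources for normalized accuracy $\epsilon$, omitting logarithms.*

**Related Literature.** With known dynamics, classical apprenticeship learning needs $O(\epsilon^{-2}\log m)$ demonstrations [5]. With unknown linear dynamics, the closest results are those in Table 1. The lower bounds in [3] concern learners that observe only the expert's cost features, so they do not apply here.

Rajaraman et al. [6] proved an $\epsilon^{-1}$ rate for the expected gap with stochastic experts in tabular MDPs. With function approximation, this rate is known for deterministic experts from a known policy class [7, 8]. Recent $\epsilon^{-1}$ rates for general experts concern other criteria, namely a regularized duality gap [9] and an excess KL risk [10]. Viano et al. [11] weaken the realizability assumptions by querying the expert interactively. To our knowledge, Theorem 1 is the first $\epsilon^{-1}$ bound on the unregularized gap for arbitrary experts in linear MDPs.

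We use several existing ideas. The reduction to moment matching on the expert's states comes from [12, 4]. Mixtures of logistic predictors, analyzed through their normalizing constants, are standard in online learning [13]. The integration by parts in Proposition 2 goes back to Diaconis and Ylvisaker [14]. Passing from stability to generalization is classical [15], and pairing a forward with a reverse martingale is due to Aden-Ali et al. [16]. Our variance bound adapts the total variance argument of [17].

## 2 Background

### 2.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a transition law $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. We set
$$H=\frac1{1-\gamma},\qquad \Lambda=1+\log|\mathcal A|.$$
The occupancy measure of a policy is $\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[s_t=s,a_t=a]$. Even for history-dependent $\pi$, its state marginal equals $(1-\gamma)\nu_0+\gamma P^\top\mu_\pi$.

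For a scalar-, vector- or matrix-valued function $f$, we write $\langle\mu,f\rangle=\sum_{s,a}\mu(s,a)f(s,a)$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of matrices are entrywise. For stationary policies, let
$$D(\pi,\pi')=\max_s\mathrm{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$
The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides logarithms of $m,H,|\mathcal A|,1/\epsilon$ and $1/\delta$.

Our only structural assumption is Assumption 1 of [1].

**Assumption 1 (Linear MDP).** There are known features $\phi(s,a)$ in the simplex $\Delta_m$ and unknown distributions $\omega_1,\dots,\omega_m$ on $\mathcal S$ such that $P(\cdot|s,a)=\sum_i\phi_i(s,a)\,\omega_i$.

### 2.2 Imitation Learning

The feature expectation vector of $\pi$ is $\rho(\pi)=\langle\mu_\pi,\phi\rangle$. Costs have the form $\langle w,\phi\rangle$ with $w\in\mathcal W$, where $\mathcal W$ is the Euclidean unit ball or the simplex. The *gap* of $\pi$ for the cost $w$ is $\langle w,\rho(\pi)-\rho(\pi_E)\rangle$, where $\pi_E$ is the expert. The criterion of [1] is the worst gap,
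$$d_{\mathcal C}(\pi,\pi_E)=\max_{w\in\mathcal W}\langle w,\rho(\pi)-\rho(\pi_E)\rangle\le\|\rho(\pi)-\rho(\pi_E)\|_2 .$$

The expert may be any history-dependent policy. We observe $n_E=3n$ independent expert trajectories $\tau_1,\dots,\tau_{3n}$ of length $T\ge\max\{1,H\log n\}$. Trajectory $k$ defines the measure
$$\hat\mu_k=(1-\gamma)\sum_{t<T}\gamma^t\,\delta_{(s^k_t,a^k_t)} .$$
Its mass is at most one, and $\mu_{\pi_E}-\mathbb E\hat\mu_k$ is a nonnegative measure of mass $\gamma^T\le1/n$.

## 3 A Moment-Matching Viewpoint

For a stationary policy $\pi$, define the vector-valued value functions
$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad Q^\pi=(1-\gamma)\phi+\gamma PV^\pi .$$
Both take values in $\Delta_m$. By Assumption 1, $Q^\pi=\Theta_\pi\phi$, where the $i$-th column of $\Theta_\pi$ is $(1-\gamma)e_i+\gamma\sum_s\omega_i(s)V^\pi(s)\in\Delta_m$.

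We compare $\pi$ with the expert through first and second moments on the expert's states:
$$g_k(\pi)=\big\langle\hat\mu_k,\ \phi(s,\pi)-\phi(s,a)\big\rangle,\qquad G(\pi)=\big\langle\mathbb E\hat\mu_1,\ (\phi\phi^\top)(s,\pi)-(\phi\phi^\top)(s,a)\big\rangle .$$
Both are affine in $\pi$ and have $\ell_1$ norm at most 2. The analysis, but not the algorithm, uses
$$F_k(\pi)=H\langle\hat\mu_k,V^\pi-Q^\pi\rangle=H\,\Theta_\pi\, g_k(\pi).\tag{1}$$

**Proposition 1.** For fixed stationary policies $\pi,\pi'$:

- (a) $\|\mathbb EF_k(\pi)-(\rho(\pi)-\rho(\pi_E))\|_1\le 2H/n$.
- (b) For every trajectory, $\|F_k(\pi)\|_1\le2H$ and $\|F_k(\pi)-F_k(\pi')\|_1\le4H^2D(\pi,\pi')$.
- (c) $\mathbb E\|F_k(\pi)\|_2^2\le6+H\|G(\pi)\|_1$.

The proof is in Appendix A. By (1), a policy that matches the empirical first moments makes the empirical mean of $F_k$ small, whatever the unknown matrix $\Theta_\pi$ is. Transferring this to the population by uniform convergence would cost $\sqrt{m/n}$. We instead match moments by a rule that is stable in the distance $D$. By part (b), this also controls the dependence of $\Theta_\pi$ on the data.

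## 4 Proximal Point Imitation Learning over Distributions

For $\theta\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$, let
$$\pi_{\theta,M}(a|s)\propto\exp\big(\langle\theta,\phi(s,a)\rangle+\phi(s,a)^\top M\phi(s,a)\big),\qquad \ell_k(\theta,M)=-\langle\hat\mu_k,\log\pi_{\theta,M}\rangle .$$
The loss $\ell_k$ is nonnegative, convex, and 2-Lipschitz in each argument for $\|\cdot\|_\infty$. Moreover,
$$\ell_k(0,0)\le\Lambda-1,\qquad\nabla_\theta\ell_k=g_k(\pi_{\theta,M}),\qquad\nabla_M\mathbb E\ell_k=G(\pi_{\theta,M}).$$
For $\kappa\in(0,1]$, define
$$J_k(\theta,M)=\frac1k\sum_{i\le k}\ell_i(\theta,M)+\kappa\|\theta\|_\infty+\frac1H\|M\|_\infty .$$

Fix a step size $\eta>0$ and a matrix $M_0$ independent of $\tau_1,\dots,\tau_{2n}$. Start from the density $p_n\propto e^{-\eta nJ_n(\cdot,M_0)}$ on $\mathbb R^m$. For $k=n+1,\dots,2n$, take the proximal point step
$$p_k=\arg\min_p\ \mathbb E_{\theta\sim p}\big[\ell_k(\theta,M_0)+\kappa\|\theta\|_\infty\big]+\frac1\eta\mathrm{KL}(p\,\|\,p_{k-1}).$$
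The Gibbs variational principle gives $p_k$ in closed form, and each $p_k$ defines a stationary policy:
$$p_k(\theta)\propto e^{-\eta kJ_k(\theta,M_0)},\qquad\pi_k(a|s)=\int\pi_{\theta,M_0}(a|s)\,p_k(\theta)\,d\theta.\tag{2}$$
In particular, $\pi_k$ does not depend on the order of $\tau_1,\dots,\tau_k$.

**Proposition 2.** For every dataset:

- (a) *Moment matching.* $\big\|\frac1k\sum_{i\le k}g_i(\pi_k)\big\|_1\le\kappa$ for $n\le k\le2n$.
- (b) *Short path.* The path length $\Gamma=\sum_{k=n+1}^{2n}D(\pi_k,\pi_{k-1})$ satisfies
$$\Gamma\le2\eta n\min_\theta J_{2n}(\theta,M_0)+m\log(6/\kappa).$$

The proof is in Appendix B. The key point is that (a) holds for every $\eta$, while (b) depends only logarithmically on $\kappa$. Taking both parameters of order $1/n$ gives almost exact moment matching along a path of length $O(m\log n)$.

### 4.1 Practical Implementation

> **Algorithm 1**
>
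> **Input:** features $\phi$ and demonstrations $\tau_1,\dots,\tau_{3n}$.
>
> 1. Choose $(M_0,\kappa,\eta)$ by tuning A or B below.
> 2. Define $\pi_n,\dots,\pi_{2n-1}$ by (2).
>
> **Output:** the mixed policy $\hat\pi$ that draws $k$ uniformly from $\{n,\dots,2n-1\}$ at the start of an episode and then follows $\pi_k$.

Thus $\rho(\hat\pi)=\frac1n\sum_{k=n}^{2n-1}\rho(\pi_k)$. Given $\delta\in(0,1)$, let $L=\log(12n/\delta)$ and $\zeta=1/(12H^2)$. Let $C_0$ be a sufficiently large absolute constant.

- **Tuning A.** Set $M_0=0$, $\kappa=1/n$ and $\eta=1/(n\Lambda)$.
- **Tuning B**, available when $n\ge C_0m^2H^6\Lambda^2L$. Set
$$\kappa=\frac{C_0mH^4\Lambda^2L}{n},\qquad\eta=\frac{24H^2(m+\log(2H))}{n}.$$
Let $J_0$ be the objective $J_n$ computed from the held-out trajectories $\tau_{2n+1},\dots,\tau_{3n}$. Choose $(\theta_0,M_0)$ that minimizes $J_0$ to within $\zeta$.

Tuning B approximately matches second moments. By Proposition 1(c), this removes the horizon from the variance.

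To follow $\pi_k$, draw a fresh $\theta\sim p_k$ at *every* time step and act according to $\pi_{\theta,M_0}$. The potential $\eta kJ_k(\cdot,M_0)$ is convex, $3\eta k$-Lipschitz and at least $\eta k\kappa\|\theta\|_\infty$. One evaluation takes $O(nT|\mathcal A|m^2)$ operations, and $\|M_0\|_\infty\le H\Lambda$. Log-concave sampling [18] therefore draws from $p_k$, to total variation error $\xi$, in time polynomial in $n,T,m,|\mathcal A|,H$ and $\log(1/\xi)$. By (4) below, this error changes $\rho(\hat\pi)$ by at most $2H\xi$ in $\ell_1$. Tuning B adds one convex program. No step depends on $|\mathcal S|$.

### 4.2 Theoretical Analysis

Theorems 1–3 hold under Assumption 1.

**Theorem 1 (Fast rate).** With tuning A,
$$\big\|\mathbb E\rho(\hat\pi)-\rho(\pi_E)\big\|_1\le\frac{11\,mH^2\log(6n)}{n}.$$
The same quantity bounds the expected gap for every fixed $w\in\mathcal W$.

Remark 1 in Appendix C extends the bound on the expected gap to signed features, to linear $Q^\pi$-realizability and to the data model of [4]. The next result shows how path length and second-moment error propagate into a high-probability bound.

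**Theorem 2 (Error propagation).** Fix numbers $\sigma,\bar\Gamma>0$ and let $\iota=\log(6/\delta)$. Let $\mathcal E$ be the event that $\Gamma\le\bar\Gamma$ and that $6+H\|G(\pi_k)\|_1\le\sigma^2$ for all $n\le k<2n$. On $\mathcal E$, outside an event of probability at most $\delta$,
$$\|\rho(\hat\pi)-\rho(\pi_E)\|_2\le5\sigma\sqrt{\frac\iota n}+\frac{8H^2\bar\Gamma+17H\iota}{n}+H\kappa .$$

With tuning A, the event $\mathcal E$ always holds for $\sigma^2=8H$ and $\bar\Gamma=2+m\log(6n)$. With tuning B, it holds with high probability for $\sigma=3$.

**Theorem 3 (Dimension-free and horizon-free leading term).** Use tuning B when it is available and tuning A otherwise. With probability at least $1-\delta$,
$$d_{\mathcal C}(\hat\pi,\pi_E)\le\|\rho(\hat\pi)-\rho(\pi_E)\|_2\le15\sqrt{\frac{\log(12/\delta)}{n}}+\frac{C\,mH^5\Lambda^2L}{n}.$$

Solving these bounds for $n$ gives the following.

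**Corollary 1 (Resource guarantees).** Let $\epsilon,\delta\in(0,1/2)$. Algorithm 1 runs in polynomial time and uses no interaction. Its expected gap is at most $\epsilon$ with $n_E=\tilde O(mH^2/\epsilon)$. It attains $d_{\mathcal C}(\hat\pi,\pi_E)\le\epsilon$ with probability $1-\delta$ with either
$$n_E=O\Big(\frac{\log(1/\delta)}{\epsilon^2}\Big)+\tilde O\Big(\frac{mH^5}{\epsilon}\Big)\qquad\text{or}\qquad n_E=O\Big(\frac{H\log(1/\delta)}{\epsilon^2}\Big)+\tilde O\Big(\frac{mH^2}{\epsilon}\Big).\tag{3}$$

Both $\epsilon^{-2}\log(1/\delta)$ and $m/\epsilon$ are necessary. Part (a) below adapts the missing-mass construction of [6], and part (b) is a standard two-point argument.

**Theorem 4 (Lower bounds).** Let $m\ge4$ and $q=\lfloor m/2\rfloor-1$.

- (a) Suppose a learner uses $n_E$ demonstrations and at most $K$ episodes of interaction started from $\nu_0$, and let $N=n_E+K$. There is an instance satisfying Assumption 1, with a known cost, on which its expected gap is at least $\frac{\gamma q}{6(N+q)}$. On that instance, the gap exceeds $\frac{\gamma q}{11(N+q)}$ with probability greater than $1/11$.
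- (b) Let $\epsilon\le1/8$. A learner that attains $d_{\mathcal C}\le\epsilon$ with probability $1-\delta$ on all instances needs $n_E\ge\frac{\log(1/(4\delta))}{64\epsilon^2}$, even if it knows $P$.

For fixed $\gamma$ and small $\epsilon,\delta$, the minimax total number of trajectories is therefore $\tilde\Theta(m/\epsilon)$ for the expected gap. For $d_{\mathcal C}$, it is $\Theta(\epsilon^{-2}\log(1/\delta))+\tilde\Theta(m/\epsilon)$.

## 5 Discussion and Outlook

At high accuracy, imitation in a linear MDP with unknown dynamics and no interaction needs the same number of demonstrations, up to a constant, as imitation with known dynamics.

Two gaps remain. First, we do not know the optimal power of $H$ in the $m/\epsilon$ term, since our lower bound has none. Second, when $\epsilon$ is large, the second term in (3) dominates, and online methods [1–3] use fewer demonstrations than ours. Some such restriction is unavoidable: by Theorem 4(a), an offline learner with $O(\epsilon^{-2})$ demonstrations can guarantee a small gap $\epsilon$ only if $\epsilon=O(1/m)$. The exact trade-off between (R1) and (R2) above this threshold remains open. Unlike P²IL, our method does not recover a cost function, and we have not evaluated it empirically.

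## A Proof of Proposition 1

**(a)** The formula for the state marginal of $\mu_{\pi_E}$ gives
$$\langle\mu_{\pi_E},V^\pi-\gamma PV^\pi\rangle=(1-\gamma)\sum_s\nu_0(s)V^\pi(s)=(1-\gamma)\rho(\pi).$$
Hence $H\langle\mu_{\pi_E},V^\pi-Q^\pi\rangle=\rho(\pi)-\rho(\pi_E)$. Replacing $\mu_{\pi_E}$ by $\mathbb E\hat\mu_k$ changes the left side by at most $2H\gamma^T\le2H/n$ in $\ell_1$.

**(b)** The first bound holds because $V^\pi$ and $Q^\pi$ take values in $\Delta_m$. For the second, write
$$V^\pi(s)-V^{\pi'}(s)=\sum_a(\pi-\pi')(a|s)\,Q^\pi(s,a)+\gamma\big(P(V^\pi-V^{\pi'})\big)(s,\pi').$$
The first term has $\ell_1$ norm at most $2D(\pi,\pi')$. Maximizing over $s$ and rearranging gives
$$\max_s\|V^\pi(s)-V^{\pi'}(s)\|_1\le2H\,D(\pi,\pi').\tag{4}$$
The same bound holds for $Q^\pi-Q^{\pi'}=\gamma P(V^\pi-V^{\pi'})$. Substitute both into (1).

**(c)** Extend the expert trajectory by one state $s_T$. Write $\phi_t=\phi(s_t,a_t)$, $V_t=V^\pi(s_t)$, $Q_t=Q^\pi(s_t,a_t)$ and $R_t=(1-\gamma)\phi_t+\gamma V_{t+1}$. Given the history up to $(s_t,a_t)$, the mean of $R_t$ is $Q_t$. Telescoping gives
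$$F_k(\pi)=\Big[V_0-(1-\gamma)\sum_{t<T}\gamma^t\phi_t-\gamma^TV_T\Big]+\sum_{t<T}\gamma^t(R_t-Q_t).$$
The bracket is a difference of two points of $\Delta_m$, so its squared Euclidean norm is at most 2.

The last sum has orthogonal increments. Using $\gamma^{2t}\le\gamma^t$ and, by convexity, $\|R_t\|_2^2\le1-\gamma+\gamma\|V_{t+1}\|_2^2$, its second moment is at most
$$\sum_{t<T}\gamma^t\,\mathbb E\big[\|R_t\|_2^2-\|Q_t\|_2^2\big]\le1+\sum_{t<T}\gamma^t\,\mathbb E\big[\|V_t\|_2^2-\|Q_t\|_2^2\big]\le1+H\big\langle\Theta_\pi^\top\Theta_\pi,G(\pi)\big\rangle .$$
The final step is Jensen's inequality, $\|V^\pi(s)\|_2^2\le\sum_a\pi(a|s)\|\Theta_\pi\phi(s,a)\|_2^2$.

The entries of $\Theta_\pi^\top\Theta_\pi$ lie in $[0,1]$, and those of $G(\pi)$ sum to zero. The inner product is therefore at most $\frac12\|G(\pi)\|_1$. Thus $\mathbb E\|F_k(\pi)\|_2^2\le2\cdot2+2\big(1+\frac H2\|G(\pi)\|_1\big)$. ∎

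## B Proof of Proposition 2

Let $f_k(\theta)=e^{-\eta kJ_k(\theta,M_0)}$ and $Z_k=\int f_k$.

**(a)** The function $f_k$ is Lipschitz, and both $f_k$ and its almost-everywhere gradient decay exponentially. Integrating along each coordinate gives $\int\nabla f_k=0$. Since each $g_i$ is affine in the policy,
$$0=\mathbb E_{p_k}\nabla_\theta J_k=\frac1k\sum_{i\le k}g_i(\pi_k)+\kappa\,\mathbb E_{p_k}\nabla\|\theta\|_\infty .$$
The gradient of $\|\theta\|_\infty$ has $\ell_1$ norm 1 almost everywhere, which proves the claim.

**(b)** The losses and penalties are nonnegative, so $f_k\le f_{k-1}$. Hence $p_{k-1}\ge(Z_k/Z_{k-1})\,p_k$, and
$$D(\pi_k,\pi_{k-1})\le\mathrm{TV}(p_k,p_{k-1})=\int(p_k-p_{k-1})_+\le1-\frac{Z_k}{Z_{k-1}}\le\log\frac{Z_{k-1}}{Z_k}.$$
Summing gives $\Gamma\le\log(Z_n/Z_{2n})$.

Let $c_m=\int e^{-\|\theta\|_\infty}d\theta$. Since $J_n\ge\kappa\|\theta\|_\infty$, we have $Z_n\le c_m(\eta n\kappa)^{-m}$. Since $J_{2n}$ is 3-Lipschitz in $\theta$, centering the integral at a minimizer gives
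$$Z_{2n}\ge c_m(6\eta n)^{-m}\exp\big(-2\eta n\min_\theta J_{2n}(\theta,M_0)\big).$$
Taking the ratio finishes the proof. ∎

## C Proof of Theorem 1

Sums over $k$ run from $n+1$ to $2n$. Set
$$X_k=F_k(\pi_{k-1}),\qquad Y_k=F_k(\pi_k).$$
These evaluate the policy on $\tau_k$ before and after it has seen $\tau_k$. By Proposition 1(b),
$$\sum_k\|X_k-Y_k\|_1\le4H^2\Gamma.\tag{5}$$

**Forward filtration.** Let $\mathcal F_k=\sigma(M_0,\tau_1,\dots,\tau_k)$. The trajectory $\tau_k$ is independent of $\mathcal F_{k-1}$, and $\pi_{k-1}$ is $\mathcal F_{k-1}$-measurable. Proposition 1(a) gives
$$\Big\|n\big(\rho(\hat\pi)-\rho(\pi_E)\big)-\sum_k\mathbb E[X_k|\mathcal F_{k-1}]\Big\|_1\le2H.\tag{6}$$

**Reverse filtration.** Let $\mathcal G_k$ be generated by $M_0$, the unordered multiset $\{\tau_1,\dots,\tau_k\}$, and $\tau_{k+1},\dots,\tau_{2n}$. Then $\mathcal G_k\subseteq\mathcal G_{k-1}$, the policy $\pi_k$ is $\mathcal G_k$-measurable, and $Y_k$ is $\mathcal G_{k-1}$-measurable. Given $\mathcal G_k$, the trajectory $\tau_k$ is uniform on the multiset. By (1),
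$$\mathbb E[Y_k|\mathcal G_k]=H\,\Theta_{\pi_k}\,\frac1k\sum_{i\le k}g_i(\pi_k).$$
The columns of $\Theta_{\pi_k}$ lie in $\Delta_m$, so Proposition 2(a) yields
$$\|\mathbb E[Y_k|\mathcal G_k]\|_1\le H\kappa.\tag{7}$$

**Conclusion.** Define
$$A_1=\sum_k\big(\mathbb E[X_k|\mathcal F_{k-1}]-X_k\big),\qquad A_2=\sum_k\big(Y_k-\mathbb E[Y_k|\mathcal G_k]\big).$$
Combining (5)–(7), for any choice of the parameters,
$$\big\|n\big(\rho(\hat\pi)-\rho(\pi_E)\big)-A_1-A_2\big\|_1\le4H^2\Gamma+nH\kappa+2H.\tag{8}$$

With tuning A, $J_{2n}(0,0)\le\Lambda$, so Proposition 2(b) gives $\Gamma\le2+m\log(6n)$. The right side of (8) is then at most $H^2(11+4m\log(6n))\le11mH^2\log(6n)$. Since $\mathbb EA_1=\mathbb EA_2=0$, Jensen's inequality proves the displayed bound. The claim about the gap follows from $\|w\|_\infty\le1$. ∎

**Remark 1 (Extensions).** The proof uses only that the $\hat\mu_k$ are i.i.d., nonnegative and of mass at most one, with $\|\mathbb E\hat\mu_k-\mu_{\pi_E}\|_1\le1/n$. It therefore also applies when each demonstration is a single pair drawn from $\mu_{\pi_E}$, as in [4].

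Assumption 1 can be relaxed as well. Suppose that $\|\phi\|_1\le1$ and that the cost takes values in $[0,1]$. Suppose that every stationary policy has normalized action-value function $\langle u_\pi,\phi\rangle$ with $\|u_\pi\|_\infty\le B$, where $B\ge1$. Proposition 2 is unchanged. Proposition 1(a,b) holds, with the same proof, for the scalar $F_k(\pi)=H\langle u_\pi,g_k(\pi)\rangle$ and the scalar gap. The bound (7) becomes $HB\kappa$. Taking $\kappa=1/(Bn)$ in tuning A bounds the expected gap by $11mH^2\log(6Bn)/n$.

## D Proof of Theorem 2

We use two concentration results, where $\mathbb E_{j-1}$ denotes conditional expectation given the past.

*Vector Bernstein inequality* ([19, Theorem 3.4], applied to the martingale stopped before its predictable variation exceeds $v$). Let $d_j$ be martingale differences in Euclidean space with $\|d_j\|_2\le b$, and fix $v>0$. With probability at least $1-2e^{-\iota}$,
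$$\sum_j\mathbb E_{j-1}\|d_j\|_2^2\le v\quad\Longrightarrow\quad\Big\|\sum_jd_j\Big\|_2\le\sqrt{2v\iota}+\tfrac23b\iota.\tag{9}$$

*Multiplicative bounds.* For adapted $\xi_j\in[0,b]$, each of the following holds with probability at least $1-e^{-\iota}$:
$$\sum_j\xi_j\le2\sum_j\mathbb E_{j-1}\xi_j+b\iota,\qquad\sum_j\mathbb E_{j-1}\xi_j\le2\sum_j\xi_j+2b\iota.\tag{10}$$
Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\big(\sum_j(\xi_j-2\mathbb E_{j-1}\xi_j)/b\big)$ and $\exp\big(\sum_j(\frac12\mathbb E_{j-1}\xi_j-\xi_j)/b\big)$ are supermartingales, and Markov's inequality applies.

We apply (9) twice and each part of (10) once, for a total failure probability of at most $6e^{-\iota}=\delta$. The bounds below hold on the intersection of $\mathcal E$ with these four events.

**Forward martingale.** The increments of $A_1$ have norm at most $4H$. By Proposition 1(c), $\sum_k\mathbb E[\|X_k\|_2^2|\mathcal F_{k-1}]\le n\sigma^2$. Thus (9) and the first part of (10) give
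$$\|A_1\|_2\le\sigma\sqrt{2n\iota}+\tfrac83H\iota,\qquad\sum_k\|X_k\|_2^2\le2n\sigma^2+4H^2\iota .$$

**Reverse martingale.** We have $\|Y_k\|_2^2-\|X_k\|_2^2\le4H\|X_k-Y_k\|_2$. By (5),
$$\sum_k\|Y_k\|_2^2\le2n\sigma^2+4H^2\iota+16H^3\bar\Gamma .$$
Apply the second part of (10) along $\mathcal G_{2n}\subseteq\dots\subseteq\mathcal G_n$ to obtain
$$\sum_k\mathbb E[\|Y_k\|_2^2|\mathcal G_k]\le v:=4n\sigma^2+16H^2\iota+32H^3\bar\Gamma .$$
Along this filtration, $A_2$ is a sum of martingale differences of norm at most $4H$. By (9) and $8\sqrt{H^3\bar\Gamma\iota}\le4H^2\bar\Gamma+4H\iota$,
$$\|A_2\|_2\le\sigma\sqrt{8n\iota}+\big(\sqrt{32}+4+\tfrac83\big)H\iota+4H^2\bar\Gamma .$$

Therefore $\|A_1\|_2+\|A_2\|_2\le5\sigma\sqrt{n\iota}+15H\iota+4H^2\bar\Gamma$. Insert this in (8), use $\iota\ge1$, and divide by $n$. ∎

## E Proof of Theorem 3

Suppose first that $n<C_0m^2H^6\Lambda^2L$, so that tuning A is used. Apply Theorem 2 with $\sigma^2=8H$ and $\bar\Gamma=2+m\log(6n)$. Its first term is at most $5\sqrt{8HLn}/n\le CmH^{7/2}\Lambda L/n$. The remaining terms are at most $CmH^2L/n$. This proves the theorem in this case.

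From now on tuning B is used, so $\Lambda/n\le\kappa\le1/H$ and $H\Lambda\le n$. Write $x=(\theta,M)$, and let $J=\mathbb EJ_1$ be the population objective.

**Lemma 1.** If $C_0$ is large enough, the following holds with probability at least $1-\delta/2$. For every $\hat J\in\{J_0,J_n,J_{n+1},\dots,J_{2n}\}$ and every $x$ with $\min\{J(x),\hat J(x)\}\le\Lambda$, we have $|\hat J(x)-J(x)|\le\zeta$.

*Proof.* Every such $x$ lies in
$$\mathcal X=\{\|\theta\|_\infty\le\Lambda/\kappa,\ \|M\|_\infty\le H\Lambda\}.$$
On $\mathcal X$, the Lipschitz bounds give
$$0\le\ell_i\le R:=5\Lambda/\kappa,\qquad|\ell_i(\theta,M)-\ell_i(\theta,0)|\le R':=2H\Lambda .$$
Consequently,
$$\mathbb E\,\ell_i(\theta,0)^2\le2\,\mathbb E\,\ell_i(x)^2+2R'^2\le2RJ(x)+2R'^2 .$$

The two cubes defining $\mathcal X$ have radius at most $n$. They have $1/n$-nets in $\|\cdot\|_\infty$ of sizes at most $(3n^2)^m$ and $(3n^2)^{m^2}$. Apply Bernstein's inequality to $\ell_i(\theta,0)$ on the first net. Apply Hoeffding's inequality to $\ell_i(\theta,M)-\ell_i(\theta,0)$ on the product net. Each of the $n+2$ objectives averages at least $n$ independent losses. By a union bound, with probability at least $1-\delta/2$, every $\hat J$ and every point $x$ of the product net satisfy
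$$|\hat J(x)-J(x)|\le C\Big(\sqrt{\frac{RJ(x)\,mL}{n}}+\frac{RmL}{n}+R'm\sqrt{\frac Ln}\Big).$$

The choice of $\kappa$ and the lower bound on $n$ give
$$\frac{RmL}{n}=\frac{5}{C_0H^4\Lambda},\qquad R'm\sqrt{\frac Ln}\le\frac{2}{\sqrt{C_0}\,H^2}.$$
Moving from a point of $\mathcal X$ to the net changes $J$ and $\hat J$ by at most $6/n\le6/(C_0H^2)$ each. For $C_0$ large enough, it follows that
$$|\hat J(x)-J(x)|\le\frac\zeta4\Big(1+\frac{J(x)}\Lambda\Big)\qquad\text{for all }x\in\mathcal X .$$
If $\min\{J(x),\hat J(x)\}\le\Lambda$, this inequality forces $J(x)\le2\Lambda$. Its right side is then at most $\zeta$. ∎

We work on the event of Lemma 1. Let $J^\star=\min J\le J(0,0)\le\Lambda-1$ and $x_0=(\theta_0,M_0)$. Apply the lemma at a minimizer of $J$, and then twice at $x_0$. For all $n\le k\le2n$, this gives
$$J_0(x_0)\le J^\star+2\zeta,\qquad J(x_0)\le J^\star+3\zeta,\qquad J_k(x_0)\le J^\star+4\zeta\le\Lambda.\tag{11}$$

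**Samples from $p_k$ are nearly optimal.** Let $h(\theta)=\eta k\big(J_k(\theta,M_0)-J_k(x_0)\big)$. This function is convex and vanishes at $\theta_0$, so $h\big(\frac{\theta+\theta_0}2\big)\le h(\theta)/2$. A change of variables gives $\int e^{-h/2}\le2^m\int e^{-h}$, that is, $\mathbb E_{p_k}e^{h/2}\le2^m$.

Let $B_k=\{\theta:J_k(\theta,M_0)\le J_k(x_0)+\zeta\}$. By Markov's inequality and the choice of $\eta$,
$$p_k(B_k^c)\le2^me^{-\eta n\zeta/2}\le\frac1{2H}.$$
For $\theta\in B_k$, (11) gives $J_k(\theta,M_0)\le J^\star+5\zeta\le\Lambda$. Lemma 1 then gives $J(\theta,M_0)\le J^\star+6\zeta=J^\star+\frac1{2H^2}$.

**Nearly optimal parameters match second moments.** Fix $\theta\in B_k$, and let $U$ be the entrywise sign of $G(\pi_{\theta,M_0})$. The second derivative of $\mathbb E\ell_1$ in the direction $U$ is an integral, against $\mathbb E\hat\mu_1$, of variances of $\phi^\top U\phi\in[-1,1]$. It is therefore at most 1 everywhere. Taylor's theorem, together with the triangle inequality for the penalty, gives
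$$J^\star\le J(\theta,M_0-U/H)\le J(\theta,M_0)-\frac{\|G(\pi_{\theta,M_0})\|_1}{H}+\frac1{2H^2}+\frac1{H^2}.$$
Hence $\|G(\pi_{\theta,M_0})\|_1\le2/H$. Since $G$ is affine and $\|G\|_1\le2$,
$$\|G(\pi_k)\|_1\le\frac2H+2\,p_k(B_k^c)\le\frac3H .$$

**Final bound.** Proposition 2(b), (11) and $\kappa\ge1/n$ give
$$\Gamma\le\bar\Gamma:=2\eta n\Lambda+m\log(6n)\le CmH^2\Lambda L .$$
So the event of Lemma 1 implies $\mathcal E$ with this $\bar\Gamma$ and $\sigma=3$. Apply Theorem 2 with confidence parameter $\delta/2$, and recall that $H\kappa=C_0mH^5\Lambda^2L/n$. A union bound completes the proof. ∎

## F Proof of Theorem 4

Both constructions have two actions. Unused feature coordinates are zero, and their measures $\omega_i$ are arbitrary.

**(a)** The states are $x_1,\dots,x_q$ and two absorbing states, *good* and *bad*. Each pair $(x_j,a)$ and each absorbing state has its own basis vector as feature. This uses $2q+2\le m$ coordinates, and Assumption 1 holds. The cost is the indicator of *bad*, whose weight vector lies in $\mathcal W$.

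Let $p=1/(N+q)$. The initial distribution puts mass $p$ on each $x_j$ and the rest on *good*. Draw $z\in\{1,2\}^q$ uniformly. At $x_j$, action $z_j$ leads to *good* and the other action leads to *bad*. The expert plays $z_j$ at $x_j$ and action 1 elsewhere, so its cost is zero.

With probability $(1-p)^N\ge1/e$, none of the $N$ initial states equals $x_j$. On this event, the learner's output is independent of $z_j$. It then errs at $x_j$ with probability $1/2$ on average, and an error costs $\gamma$. So for some $z$, the expected gap is at least $\gamma qp/(2e)$.

The gap always lies in $[0,\gamma qp]$. For this $z$, it therefore exceeds $\gamma qp/(4e)$ with probability at least $1/(4e)$. The claims follow from $2e<6$ and $4e<11$.

**(b)** From a fixed initial state, action $a\in\{1,2\}$ has feature $e_a$ and leads to an absorbing state that also has feature $e_a$. A policy that first plays action 1 with probability $r$ has $\rho=re_1+(1-r)e_2$. Hence $d_{\mathcal C}\ge|r-r_E|$, where $r_E$ is the corresponding probability for the expert.

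Consider two experts with $r_E=\frac12\pm2\epsilon$, both of which play action 1 afterwards. A successful learner distinguishes them with both error probabilities at most $\delta$. The KL divergence between their trajectory laws is
$$4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2 .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test based on $n_E$ trajectories sum to at least $\frac12e^{-64n_E\epsilon^2}$. Thus $2\delta\ge\frac12e^{-64n_E\epsilon^2}$, which is the claim. ∎
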